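# Censored subjects as a validation sample for Kaplan–Meier weighted variable selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In genomic prognostic studies, a gene signature must often be selected and evaluated on the same subjects. Penalized Kaplan–Meier weighted least squares, including its Lasso and bridge versions, never reads the covariates of censored subjects. In this article, we ask how well those subjects can validate the fit. We assume that censoring is independent of survival and covariates, and we assume no regression model. The censored subjects provide exact post-selection tests of association. For prediction error, we consider losses that are bounded by one at the start of follow-up and Lipschitz on the scale of the censoring distribution up to a fixed horizon. We study fixed-length, equal-tailed confidence intervals that are valid for every rule choosing among $M\to\infty$ such losses without reading the censored covariates. Suppose that the ratio of censoring to failure probabilities tends to $\theta\in(0,\infty)$ at the start of follow-up, and let $z$ be the normal critical value. The minimax half-width is then asymptotic to $(8z^2\log M/\theta)^{1/4}n^{-1/2}$ when $\log M\ll n^{2/3}$, and to $\{3z^2/(\theta n)\}^{1/3}$ when $\log M\gg n^{2/3}$. Rules that read all covariates require order at least $(\log M/n)^{1/2}$ for $\log M\le n$. We also obtain the minimax rate under other censoring patterns.

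**Keywords** Accelerated failure time model; Censored data; Minimax confidence interval; Post-selection inference; Prediction error

## 1 Introduction

A prognostic signature is chosen from thousands of genes, so its apparent accuracy is optimistic. An independent cohort would remove the optimism, but there often is none. Huang and Ma (2010) face this problem with the accelerated failure time (AFT) model. They screen genes by correlation with the uncensored survival times, and fit a bridge penalized version of the weighted least squares estimator of Zhou (1992) and Stute (1993). For evaluation, they repeatedly refit on two thirds of the subjects and test on the remainder.

Both the supervised screening and the fit ignore the expression profiles of censored subjects. These are 28 of the 92 subjects in one of their studies and 102 of the 240 in the other. Thus about a third of the profiles are held out before any partition is made. Can they be used to validate the signature fitted to the whole sample? They are not an ordinary test set, because none of their failure times is observed.

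Existing approaches to evaluation with censored data include cross validation and resampling (Keleş et al. 2004; Gerds and Schumacher 2007). These rely on refitted models, which need not resemble the reported one when selection is unstable. Conditional inference (Taylor and Tibshirani 2018) requires a tractable selection event. Huang et al. (2021) obtain root-$n$ inference for a particular target, the largest marginal AFT slope among $p$ genes, when $\log p=o(n^{1/4})$. For an arbitrary choice among $M$ candidates, simultaneous inference (Berk et al. 2013) and information bounds (Russo and Zou 2020) give errors of order $(\log M/n)^{1/2}$. That order cannot be improved in general.

Testing with information left unused by selection is an established idea. See Van Steen et al. (2005), Bourgon et al. (2010) and Fithian et al. (2014). It is also well known that inverse weighting discards information in censored subjects, which can be recovered to gain efficiency (Robins and Rotnitzky 1992). To our knowledge, the value of that information for validation has not been determined.

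In this article, we determine it under independent censoring, for bounded losses that are Lipschitz in time in the sense of Sect. 5. If early censoring and early failure are comparably frequent, the cost of selection drops from the square root to the fourth root of $\log M$, and the error never exceeds order $n^{-1/3}$. We find the exact constants in both regimes. If censoring begins only after a positive fraction of the failures, the worst-case order does not improve.

Section 2 describes the setting. Evaluation criteria and estimators are given in Sects. 3 and 4. The main results are in Sect. 5, followed by examples in Sect. 6 and discussion in Sect. 7. The Appendix contains the proofs.

## 2 Blind estimation in the AFT model

Let $(X_i,T_i,C_i)$, $i=1,\ldots,n$, be independent copies of $(X,T,C)$. Here $X\in\mathbb R^p$, and $T$ and $C$ are the logarithms of the failure and censoring times. We observe $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=1\{T_i\le C_i\}$. Throughout, $C$ is independent of $(X,T)$, and the distribution functions $F$ of $T$ and $G$ of $C$ are continuous. Put $S=1-F$. Let $\hat S$ be its Kaplan–Meier estimator, and let $w_i$ be the mass that this estimator places on subject $i$.

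The bridge criterion for the AFT model is

$$\frac n2\sum_{i=1}^n w_i(Y_i-\beta_0-X_i'\beta)^2+\lambda\sum_{j=1}^p|\beta_j|^\gamma .$$

Since $w_i=0$ when $\delta_i=0$, this criterion is a function of $(Y_i,\delta_i,\delta_iX_i)_{i\le n}$. Let $\mathcal F$ be the $\sigma$-field generated by these variables and by any independent randomization. We call a rule *blind* if its output is $\mathcal F$-measurable. A blind rule may use all the observed times, including the censoring times.

The supervised screening, Lasso initialization, bridge iterations and cross validation of Huang and Ma (2010) are all blind. Their unsupervised filtering, imputation and standardization become blind when they are computed from the uncensored subjects only.

Fix a horizon $\tau$. Let $c_1<\cdots<c_N$ be the observed censoring times up to $\tau$, and let $Z_r$ be the covariate vector of the subject censored at $c_r$. We write $P$ for expectation over a new pair $(X,T)$, with any fitted function held fixed.

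## 3 Evaluation

### 3.1 Evaluation of association

**Proposition 1** *Given $\mathcal F$, the vectors $Z_1,\ldots,Z_N$ are independent, and $Z_r$ has the law of $X$ given $T>c_r$. Consequently, if a blind score $\hat f$ is such that $\hat f(X)$ and $T$ are independent under $P$, then any permutation test of association between $\hat f(Z_r)$ and $c_r$ is valid conditionally on $\mathcal F$.*

This holds for every $n$ and $p$, and here one may take $\tau=\infty$. In particular, each selected gene can be tested for marginal independence of $T$. A Bonferroni correction over the selected genes alone then controls the familywise error rate.

### 3.2 Evaluation of prediction

A fitted model determines a loss $\hat\ell(x,t)$, and its prediction error is $R(\hat\ell)=P\hat\ell(X,T)$. An example is the squared error on a window $[t_0,\tau]$,

$$\hat\ell(x,t)=(\bar t-\hat\beta_0-x'\hat\beta)^2,\qquad \bar t=(t\vee t_0)\wedge\tau. \tag{1}$$

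We call $\hat\phi(x)=\hat\ell(x,-\infty)$ the *initial loss*. It is the loss incurred by a subject who fails immediately.

By Proposition 1, every bounded blind function $\psi$ satisfies

$$\mathrm E\{\psi(Z_r)\mid\mathcal F\}=P[\psi(X)1\{T>c_r\}]/S(c_r). \tag{2}$$

The loss equals its initial value plus the increments accumulated while the subject is alive. Identity (2) lets each censored subject estimate the increment at his or her own censoring time. The initial value is harder, because a subject censored at $c$ does not represent those who failed before $c$.

## 4 Computation

### 4.1 Computational algorithm

A *kernel* is a nonincreasing Lipschitz function $\kappa$ on $[0,\infty)$ with $\kappa(0)=1$ and $\kappa=0$ on $[1,\infty)$. Choose a kernel and a positive integer $m$. Put $c_0=-\infty$ and

$$N(t)=\#\{r:c_r<t\},\qquad \hat W(t)=\kappa\{N(t)/m\},\qquad \pi_r=\kappa\{(r-1)/m\}-\kappa(r/m).$$

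1. Estimate the increments by $U_1=\sum_{r=1}^N\hat S(c_r)\{\hat\ell(Z_r,c_r)-\hat\ell(Z_r,c_{r-1})\}$.
2. Estimate the initial loss from the first $m$ censored subjects by $U_2=\sum_{r=1}^N\pi_r\hat S(c_r)\hat\phi(Z_r)$.
3. Estimate the part missed in Step 2 from the earliest failures by $U_3=\sum_{i=1}^nw_i\hat W(Y_i)\hat\phi(X_i)$.
4. Report either $\hat R=U_1+U_2+U_3$ or $\hat R_c=U_1+U_2$.

No refitting is needed. Only $U_3$ reuses covariates seen by the rule. The use of spacings in Step 1 is analogous to the ordered data estimator of Lewbel and Schennach (2007).

### 4.2 Tuning parameter selection

The following heuristic is made precise in Sect. 5. Suppose that the rule chooses among $M$ candidates and that early censoring and early failure are comparably frequent. The noise in $U_2$ has order $m^{-1/2}$. The sum $U_3$ involves order $m$ subjects with weights near $1/n$, so selection can distort it by order $(m\log M)^{1/2}/n$. Omitting $U_3$ costs order $m/n$ instead. Balancing these errors gives

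$$m=\lceil\max\{n(\log M)^{-1/2},\,n^{2/3}\}\rceil, \tag{3}$$

with $\hat R$ used if $\log M\le n^{2/3}$ and $\hat R_c$ used otherwise.

## 5 Asymptotic properties

The dimension $p$ and the law of $X$ given $T$ may change arbitrarily with $n$. We use the following conditions.

(A1) $C$ is independent of $(X,T)$. The functions $F$ and $G$ are fixed and continuous, and $F(\tau),G(\tau)\in(0,1)$.

(A2) (a) For a constant $K$, all $x$, and all $s,t\in[-\infty,\infty)$,
$$|\hat\ell(x,t)-\hat\ell(x,s)|\le K|G(t\wedge\tau)-G(s\wedge\tau)|.$$
(b) There is a nonrandom dictionary $\phi_1,\ldots,\phi_M$ with $|\phi_j|\le1$ such that $\hat\phi=\sum_j\hat b_j\phi_j$ and $\sum_j|\hat b_j|\le1$.

(A3) $G(t)/F(t)\to\theta\in(0,\infty)$ as $t$ decreases to the lower end point of the support of $F$.

Condition (A2) covers a choice among $M$ losses. After rescaling, it also covers linear predictors with bounded covariates and bounded $\ell_1$ norm, as shown in Sect. 6.1. Condition (A3) holds when the censoring and failure hazards, on the original time scale, have positive finite limits at zero. Then $\theta$ is their ratio. We assume neither sparsity nor correctness of the AFT model.

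**Theorem 1** *Suppose that (A1) and (A2)(a) hold. Uniformly over blind rules, dimensions and laws of $X$ given $T$,*
$$U_1=P\{\hat\ell(X,T)-\hat\phi(X)\}+O_p(n^{-1/2}).$$

Thus selection has no effect on the rate when the initial loss is zero, or when it is bounded and the law of $X$ is known.

For the general case, fix $\alpha\in(0,1/2)$ and put $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. An estimator $\tilde R$ is any function of the full sample and of $\hat\ell$. It may depend on $F$, $G$ and the dictionary. We say that it has *half-width* $\varepsilon$ if

$$\Pr\{\tilde R-R(\hat\ell)>\varepsilon\}\le\alpha,\qquad \Pr\{\tilde R-R(\hat\ell)<-\varepsilon\}\le\alpha \tag{4}$$

for every blind rule satisfying (A2) and every law of $X$ given $T$. Let $\varepsilon_n$ be the infimum of the half-widths that can be achieved for every $p$ and every dictionary of size $M$.

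Put $L=\log M$ and let $L\to\infty$. For large $n$, continuity gives a $t_n\le\tau$ with

$$G(t_n)F(t_n)\min\{nF(t_n),L\}=1.$$

Define

$$r_n=\{nG(t_n)\}^{-1/2}=\min\big[F(t_n),\{F(t_n)L/n\}^{1/2}\big]. \tag{5}$$

**Theorem 2** *Suppose that (A1) and (A2) hold and $L\to\infty$.*

- **i.** *If $r_n\to0$, then $\varepsilon_n\asymp r_n$. The order is attained by $\hat R$ or $\hat R_c$ with a suitable $m$.*
- **ii.** *If $L\le n$ and (4) is also required for rules that are not blind, then the minimax half-width is at least $c(L/n)^{1/2}$ for large $n$, where $c>0$ depends only on $\alpha$.*

Part (ii) is the familiar price of selection and is included for comparison. Under (A3), part (i) gives

$$\varepsilon_n\asymp\min\{L^{1/4}n^{-1/2},\ n^{-1/3}\}.$$

The next theorem identifies the constants.

**Theorem 3** *Suppose that (A1)–(A3) hold and $L\to\infty$.*

- **i.** *If $L/n^{2/3}\to0$, then*
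$$\varepsilon_n=\{1+o(1)\}\left(\frac{8z^2\log M}{\theta}\right)^{1/4}\frac1{\sqrt n}.$$
- **ii.** *If $L/n^{2/3}\to\infty$, then*
$$\varepsilon_n=\{1+o(1)\}\left(\frac{3z^2}{\theta n}\right)^{1/3}.$$

The first constant is approached by $\hat R$ with truncated exponential kernels. The second is attained by $\hat R_c$ with $\kappa(u)=(1-u)_+^2$. The latter estimator needs only $|\hat\phi|\le1$ in place of (A2)(b), so it remains valid for rules that memorize the uncensored subjects.

The balance between worst-case bias and normal error follows Donoho (1994) and Armstrong and Kolesár (2018). In their setting, a smoothness class or other convex restriction bounds the bias. Here the law of $X$ given $T$ is unrestricted, and the bias is bounded by how much a blind rule can overfit the earliest failures.

## 6 Examples

### 6.1 The Lasso and the bridge

**Corollary 1** *Suppose that (A1) and (A3) hold, that $F(t_0)>0$, and that $G$ has a density bounded away from zero on $[t_0,\tau]$. Let all covariates lie in $[-1,1]$ and let $p\to\infty$. Consider blind estimates with $|\hat\beta_0|+\|\hat\beta\|_1\le b_0$, for a constant $b_0>0$. With $M=(p+1)^2$ and the choice (3), the prediction error for the loss (1) is estimated with error*
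$$O_p\big[\min\{(\log p)^{1/4}n^{-1/2},\ n^{-1/3}\}\big].$$
*No estimator has a smaller order of error uniformly over these rules and covariate laws.*

There is no restriction on the growth of $p$ and no eigenvalue condition. The estimate may be any local minimizer of the bridge criterion that obeys the $\ell_1$ bound, with any blind screening and tuning.

### 6.2 Other censoring patterns

Solving (5) gives the following rates.

- If censoring begins before any failure can occur, then $r_n\asymp n^{-1/2}$ for every $M$.
- If $G\asymp F^\nu$ at the start of follow-up, as with Weibull laws of different shapes, then
$$r_n\asymp\min\{L^{\nu/(2+2\nu)}n^{-1/2},\ n^{-1/(2+\nu)}\}.$$
- If a positive fraction of subjects fail before censoring begins and $L=o(n)$, then $r_n\asymp(L/n)^{1/2}$.

The order is therefore determined by how early censoring occurs. The overall censoring proportion does not enter it.

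## 7 Discussion

For a loss bounded by one, a large independent uncensored test set of size $n'$ gives worst-case half-width about $z/\sqrt{n'}$ by the normal approximation. By Theorem 3, blindness is worth a test set of size about $zn\{\theta/(8\log M)\}^{1/2}$ in the first regime and $(z\theta n/3)^{2/3}$ in the second. Holding out that many subjects would give a similar accuracy, but for a different fit. The present method applies to the reported one.

The results have limitations. Independence of censoring and covariates is essential, and it can fail if expression measurements drift with the date of enrollment. The lower bounds concern procedures valid for all blind rules, and a particular stable rule may allow shorter intervals. Attaining the exact constants uses $\theta$, although the choice (3) does not. Finally, the intervals are asymptotic and would be wide at the sample sizes of the two lymphoma studies, which we have not reanalyzed. Proposition 1 is the part that holds exactly in such samples.

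## Appendix: Proofs

Let $S_C=1-G$, with Kaplan–Meier estimator $\hat S_C$. Then $w_i=\delta_i/\{n\hat S_C(Y_i-)\}$ (Satten and Datta 2001). Under (A1), both Kaplan–Meier estimators are uniformly root-$n$ consistent on $(-\infty,\tau]$ (Breslow and Crowley 1974). Hence

$$\zeta_n:=\sup_{t\le\tau}\big\{|\hat S(t)/S(t)-1|+|\hat S_C(t)/S_C(t)-1|\big\}=O_p(n^{-1/2}).$$

Put $H(t)=\Pr(Y\le t,\delta=0)=\int_{-\infty}^tS\,dG$. On $(-\infty,\tau]$ we have $S(\tau)\,dG\le dH\le dG$.

Every remainder in the upper bounds is controlled either by an explicit inequality or by a function of $(Y_i,\delta_i)_{i\le n}$. The bounds are therefore uniform over rules, dictionaries and covariate laws.

**Proof of Proposition 1** Independence of $C$ gives
$$\Pr(X\in dx,\ Y\in dc,\ \delta=0)=\Pr(X\in dx,\ T>c)\,dG(c).$$
Since subjects are independent, the first assertion follows. If $\hat f(X)$ is independent of $T$, its law given $T>c$ does not depend on $c$. The $\hat f(Z_r)$ are then conditionally independent and identically distributed, while the $c_r$ are $\mathcal F$-measurable. ∎

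**Proof of Theorem 1** Put $c_{N+1}=\tau$, $g_r=G(c_r)-G(c_{r-1})$ and $Q=\sum_{r=1}^{N+1}g_r^2$. Then $Q$ is the $G\times G$ measure of the pairs $s,t\le\tau$ with no $c_r$ between them. Therefore

$$\mathrm EQ\le\iint e^{-nS(\tau)|G(t)-G(s)|}\,dG(s)\,dG(t)\le\frac2{nS(\tau)}.$$

Let $\psi_r(x)=\hat\ell(x,c_r)-\hat\ell(x,c_{r-1})$, so that $|\psi_r|\le Kg_r$. By Proposition 1, $\mathrm{Var}(U_1\mid\mathcal F)\le K^2Q$. By (2), $\mathrm E(U_1\mid\mathcal F)$ is within $K\zeta_n$ of

$$P\sum_{r=1}^N\psi_r(X)1\{T>c_r\}=P\{\hat\ell(X,c_{N(T)})-\hat\phi(X)\}.$$

Finally, $|\hat\ell(x,t)-\hat\ell(x,c_{N(t)})|\le K\max_rg_r\le K\sqrt Q$ for all $x$ and $t$. ∎

For the next lemma, fix a kernel and let $m\to\infty$ with $2m\le nH(\tau)$. Let $t^*$ be the smallest solution of $nH(t^*)=2m$. Put

$$W(t)=\kappa\{nH(t)/m\},\qquad \sigma_n^2=m^{-1}\int\kappa'(u)^2du,\qquad L'=L+\sqrt L.$$

**Lemma 1** *Suppose that (A1) and (A2) hold and $L\to\infty$. Each of $\hat R_c-R(\hat\ell)$ and $\hat R-R(\hat\ell)$ has the form*
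$$e_n+D_n+O_p\{n^{-1/2}+F(t^*)m^{-1/2}\},$$
*where $\Pr(\pm e_n>y\sigma_n)\le\Phi(-y)+o(1)$ for each $y>0$. For $\hat R_c$, $|D_n|\le\int W\,dF$. For $\hat R$, with probability tending to one,*
$$|D_n|\le\frac1{S_C(t^*)}\left\{\left(\frac{2L'}n\int W^2dF\right)^{1/2}+\frac{2L'}n\right\}. \tag{6}$$

**Proof of Lemma 1** Let $e_n=U_2-\mathrm E(U_2\mid\mathcal F)$. Given $\mathcal F$, this is a sum of independent centered terms of size $O(1/m)$. Its variance is at most $\sum\pi_r^2\le\sigma_n^2$, by the Cauchy–Schwarz inequality. If its conditional standard deviation is at most $m^{-3/4}$, the tail claim follows from Chebyshev's inequality. Otherwise it follows from the Berry–Esseen inequality, with error $O(m^{-1/4})$.

Since $\sum_r\pi_r1\{t>c_r\}=1-\hat W(t)$, identity (2) gives

$$\big|\mathrm E(U_2\mid\mathcal F)-P\hat\phi+P\{\hat\phi(X)\hat W(T)\}\big|\le\zeta_n. \tag{7}$$

We next replace $\hat W$ by $W$. The count $N(t^*)$ is binomial with mean $2m$. With probability tending to one it exceeds $m$, and then $\hat W$ and $W$ both vanish on $[t^*,\infty)$. Given $N(t^*)$, the censoring times before $t^*$ form a sample from $H/H(t^*)$. The Dvoretzky–Kiefer–Wolfowitz inequality and $N(t^*)=2m+O_p(\sqrt m)$ give

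$$\sup_{t\le t^*}|N(t)-nH(t)|=O_p(\sqrt m).$$

Hence $\sup|\hat W-W|=O_p(m^{-1/2})$, and the replacement in (7) costs $O_p\{F(t^*)m^{-1/2}\}$. Together with Theorem 1, this proves the claim for $\hat R_c$, with $D_n=-P\{\hat\phi(X)W(T)\}$.

For $\hat R$, define

$$U^\circ(\phi)=\frac1n\sum_{i=1}^n\frac{\delta_iW(Y_i)\phi(X_i)}{S_C(Y_i)}.$$

The formula for $w_i$ shows that, with probability tending to one,

$$|U_3-U^\circ(\hat\phi)|\le(\sup|\hat W-W|+\zeta_n)\{1-\hat S(t^*)\}.$$

This has the order of the stated remainder. We may thus take $D_n=D(\hat\phi)$, where $D(\phi)=U^\circ(\phi)-P\{\phi(X)W(T)\}$. By linearity, $|D_n|\le\max_j|D(\phi_j)|$.

Each $D(\phi_j)$ is an average of independent centered variables bounded by $2/S_C(t^*)$, with variance at most $\int W^2dF/S_C(t^*)$. By Bernstein's inequality, $|D(\phi_j)|$ exceeds the right side of (6) with probability at most $2e^{-L'}$. Since $2Me^{-L'}\to0$, the lemma follows. ∎

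**Lemma 2** *Let $q_+$ and $q_-$ be the laws of finitely many independent signs with means $a_i$ and $-a_i$, respectively, where $0\le a_i\le1$. Put $V=\sum a_i^2$, and define the overlap $\omega=\sum_x\min\{q_+(x),q_-(x)\}$. The smallest average error of a test between $q_+$ and $q_-$ is $\omega/2$, and $1-\omega\le\sqrt V$. If $\max a_i\to0$ and $V\to v<\infty$, then $\omega\to2\Phi(-\sqrt v)$.*

**Proof of Lemma 2** The likelihood ratio test is optimal and has average error $\omega/2$. The Hellinger affinity is $\prod(1-a_i^2)^{1/2}$, so $(1-\omega)^2\le1-\prod(1-a_i^2)\le V$. This also gives the limit when $v=0$. For $v>0$, half the log likelihood ratio is $\sum x_i\,\mathrm{artanh}(a_i)$. By Lindeberg's theorem, it converges under $q_\pm$ to $N(\pm v,v)$. ∎

The lower bounds use the following family. Fix an integer $d\ge1$, put $k=\lfloor L/\log(2d+1)\rfloor$, and choose a function $a=a_n:\mathbb R\to[0,1]$.

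Let $X=(B,\xi_1,\ldots,\xi_d)$, where the stratum $B$ is uniform on $\{1,\ldots,k\}$ and independent of $T$. The law of $X$ is indexed by an array of signs $v=(v_{bj})$. Given $T=t$ and $B=b$, the $\xi_j$ are independent signs with means $v_{bj}a(t)$.

The dictionary consists of the functions that equal one of $0,\pm\xi_1,\ldots,\pm\xi_d$ on each stratum. There are $(2d+1)^k\le M$ of these, and we pad the list with zeros. The candidate losses are these functions themselves, so (A2) holds.

Let $\omega_n$ be the overlap in Lemma 2 for the means $a(Y_i)$ of the uncensored subjects in stratum 1. By that lemma and Jensen's inequality,

$$\mathrm E(1-\omega_n)\le\left(\frac nk\int a^2dF\right)^{1/2}. \tag{8}$$

Put $\Delta_n=\int a\,dF$. Put $A(c)=\mathrm E\{a(T)\mid T>c\}$ for $c\le\tau$, and $A(c)=0$ for $c>\tau$.

**Lemma 3** *Suppose that $a$ vanishes on $(\tau,\infty)$ and $0<\Delta_n\to0$. If $d>1$, suppose also that $\sup a\to0$. Let $y,\iota\ge0$ and $\eta\in(0,1)$ satisfy*
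$$\limsup n\!\int\!A^2dH\le y^2,\qquad\limsup\mathrm E\{(1-\omega_n)^d\}\le\iota,\qquad\Phi(-y)>\alpha+\iota/\eta.$$
*Then, for large $n$, no estimator satisfies (4) on this family with $\varepsilon<(1-\eta)\Delta_n$.*

**Proof of Lemma 3** We construct two blind rules whose prediction errors have opposite signs, and show that only the censored subjects can distinguish them.

*Step 1: the rules.* Condition on all the $(Y_i,\delta_i,B_i)$, whose law does not depend on $v$. Let $x_{bj}$ be the vector of values of $\xi_j$ among the uncensored subjects in stratum $b$. These vectors are independent. The law of $x_{bj}$ is $q_{b,v_{bj}}$, where $q_{b,\pm}$ are as in Lemma 2 with means $\pm a(Y_i)$.

Independently for each pair $(b,j)$, *mark* the pair with probability

$$\min\{q_{b,+}(x_{bj}),q_{b,-}(x_{bj})\}\big/q_{b,v_{bj}}(x_{bj}).$$

Call stratum $b$ *active* if it has a marked pair, and let $j_b$ be its first marked index. For $s=\pm1$, put $u_b=sv_{bj_b}$. Let $\hat\ell$ equal $u_b\xi_{j_b}$ on each active stratum and zero elsewhere.

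For each fixed $(v,s)$, this is a blind rule. If $f$ is the fraction of active strata, then

$$R(\hat\ell)=sf\Delta_n,\qquad\mathrm E(1-f)=\mathrm E\{(1-\omega_n)^d\}.$$

Now give $s$ and the $v_{bj}$ independent uniform priors. Suppose that (4) holds with $\varepsilon<(1-\eta)\Delta_n$. On the event $f\ge1-\eta$, the sign of $\tilde R$ can differ from $s$ only if $s\{\tilde R-R(\hat\ell)\}<-\varepsilon$. By Markov's inequality for $1-f$, this sign is a test of $s$ with error at most

$$\alpha+\iota/\eta+o(1). \tag{9}$$

*Step 2: the uncensored subjects do not reveal $s$.* The probability that $x_{bj}=x$ and $(b,j)$ is marked equals $\min\{q_{b,+}(x),q_{b,-}(x)\}$ for either value of $v_{bj}$. Condition further on all the $x_{bj}$, all the marks, and the signs of all pairs other than the $(b,j_b)$. The signs $v_{bj_b}$ are still independent, uniform and independent of $s$. The same is therefore true of the $u_b$.

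Let $\mathcal G$ be generated by all these conditioning variables and the $u_b$. Then $\mathcal G$ is independent of $s$. It determines $\hat\ell$ and all the data except the $\xi$-values of the censored subjects.

*Step 3: the censored subjects reveal little.* Given $\mathcal G$ and $s$, the censored subjects are independent. The laws of those in inactive strata do not involve $s$.

Consider a censored subject $i$ in an active stratum $b$. The joint law of its coordinates $\xi_{ij}$, $j\ne j_b$, does not involve $s$. Given these coordinates, $u_b\xi_{ij_b}$ is a sign with mean $s\tilde A_i$, where

$$\tilde A_i=\frac{\int_{Y_i}^\infty a\,g_i\,dF}{\int_{Y_i}^\infty g_i\,dF},\qquad g_i(t)=\prod_{j\ne j_b}\{1+v_{bj}\xi_{ij}a(t)\}.$$

Thus $0\le\tilde A_i\le\rho_nA(Y_i)$. Here $\rho_n=1$ if $d=1$, and otherwise
$$\rho_n=\{(1+\sup a)/(1-\sup a)\}^{d-1}\to1.$$

A sign with mean $s\tilde A_i$ can be obtained from a sign with mean $s\rho_nA(Y_i)$ by a random flip that does not use $s$. The error of any test is therefore at least the optimal error based on independent signs with means $s\rho_nA(Y_i)$, one for each censored subject.

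Let $V_n=\sum(1-\delta_i)A(Y_i)^2$. Since $\sup A\le\Delta_n/S(\tau)\to0$,

$$\mathrm EV_n=n\int A^2dH\le y^2+o(1),\qquad\mathrm{Var}(V_n)\le(\sup A)^2\,\mathrm EV_n\to0.$$

By Lemma 2, the error is at least $\Phi(-y)-o(1)$. This contradicts (9). ∎

**Proof of Theorem 2, part (i)** For the upper bound, take any kernel and $m=\lfloor nH(t_n)/2\rfloor$. Then $m\asymp r_n^{-2}\to\infty$ and $t^*\le t_n$. Since $r_n\ge n^{-1/2}$, both $e_n$ and the remainder in Lemma 1 are $O_p(r_n)$. Also $\int W^2dF\le\int W\,dF\le F(t_n)$.

If $nF(t_n)\le L$, use $\hat R_c$, for which $|D_n|\le F(t_n)=r_n$. Otherwise $L/n\le\{F(t_n)L/n\}^{1/2}=r_n$, and (6) gives $D_n=O_p(r_n)$ for $\hat R$.

For the lower bound, take $d=1$ and
$$a(t)=\eta_0\,r_nF(t_n)^{-1}1\{t\le t_n\},\qquad 0<\eta_0<1.$$
By (5), $a\le1$, $\Delta_n=\eta_0r_n$, and

$$n\int a^2dF\le\eta_0^2L,\qquad n\int A^2dH\le\frac{n\Delta_n^2G(t_n)}{S(\tau)}=\frac{\eta_0^2}{S(\tau)}.$$

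Since $L\le2k$ for large $n$, (8) allows $\iota=\sqrt2\,\eta_0$. Lemma 3 applies with $\eta=1/2$ when $\eta_0$ is small enough. ∎

**Proof of Theorem 2, part (ii)** Use the same family with $d=1$ and the constant function $a=\eta_0(L/n)^{1/2}$, so that $X$ is independent of $T$. Repeat Steps 1 and 2 of the proof of Lemma 3, forming $x_{b1}$ from all the subjects in stratum $b$.

The sample and $\hat\ell$ are now jointly independent of $s$, so every test has error $1/2$. As in (8), $\mathrm E(1-f)\le(na^2/k)^{1/2}\le\sqrt2\,\eta_0$. If $\alpha+2\sqrt2\,\eta_0<1/2$, a half-width below $a/2$ would contradict (9). ∎

**Proof of Theorem 3, upper bounds** Let $m\to\infty$ with $m=o(n)$. By (A3), $H/F\to\theta$ at the lower end point. Hence $F(t^*)\to0$ and $S_C(t^*)\to1$. The substitution $u=n\theta F(t)/m$ gives

$$\int W^jdF=\{1+o(1)\}\frac m{n\theta}\int\kappa^j,\qquad j=1,2. \tag{10}$$

The remainder in Lemma 1 is $o_p(\sigma_n)$. Apply that lemma with any $y>z$, and then let $y$ decrease to $z$. This shows that $\varepsilon_n$ is at most $1+o(1)$ times the sum of $z\sigma_n$ and the bound on $|D_n|$.

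For part (i), put $I_0=\int\kappa^2$ and $I_1=\int\kappa'^2$. Use $\hat R$ with $m\sim nz\{\theta I_1/(2I_0L)\}^{1/2}$. The term $L'/n$ in (6) is negligible because $L=o(n^{2/3})$. The resulting bound is asymptotic to

$$\frac{(2I_0mL/\theta)^{1/2}}n+z\left(\frac{I_1}m\right)^{1/2}\sim\left(\frac{32z^2I_0I_1L}\theta\right)^{1/4}\frac1{\sqrt n}.$$

For $\kappa(u)=(e^{-\lambda u}-e^{-\lambda})_+/(1-e^{-\lambda})$, the product $I_0I_1$ tends to $1/4$ as $\lambda\to\infty$. This gives the stated constant.

For part (ii), use $\hat R_c$ with $\kappa(u)=(1-u)_+^2$, so that $\int\kappa=1/3$ and $I_1=4/3$. Take $h=\{3z^2/(\theta n)\}^{1/3}$ and $m\sim n\theta h$. The bound is asymptotic to $h/3+2z(3n\theta h)^{-1/2}=h$. ∎

**Proof of Theorem 3, lower bounds** Fix $0<y<z$ and $\eta\in(0,1)$. By (A3), $\Pr\{F(C)\le u\}\sim\theta u$ as $u\downarrow0$. Integration by parts gives, as $h\to0$,

$$\int_{-\infty}^\tau\frac{e^{-2F/h}}S\,dG\sim\frac{\theta h}2,\qquad\int_{-\infty}^\tau\frac{(h-F)_+^2}S\,dG\sim\frac{\theta h^3}3. \tag{11}$$

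For part (i), put

$$h=\frac y{\{2(1-\eta)\theta L\}^{1/2}},\qquad\Delta=\left\{\frac{8(1-\eta)y^2L}\theta\right\}^{1/4}\frac1{\sqrt n},\qquad a(t)=\frac\Delta he^{-F(t)/h}1\{t\le\tau\}.$$

Then $\sup a=O(L^{3/4}n^{-1/2})\to0$ and $\Delta_n\sim\Delta$. On $(-\infty,\tau]$ we have $A\le\Delta e^{-F/h}/S$, so (11) gives

$$n\int A^2dH\le\{1+o(1)\}\,n\Delta^2\theta h/2=y^2+o(1).$$

The sum of $a(Y_i)^2$ over the uncensored subjects in stratum 1 has mean

$$\frac nk\int a^2S_C\,dF\sim\frac{n\Delta^2}{2hk}=\frac{2(1-\eta)L}k\to\mu_d:=2(1-\eta)\log(2d+1).$$

Its variance tends to zero because $\sup a\to0$. By Lemma 2,

$$\mathrm E\{(1-\omega_n)^d\}\to\{1-2\Phi(-\sqrt{\mu_d})\}^d.$$

As $d\to\infty$, $d\,\Phi(-\sqrt{\mu_d})=d^{\eta+o(1)}$, so this limit tends to zero. Since $\Phi(-y)>\alpha$, Lemma 3 applies for a sufficiently large fixed $d$. It gives $\varepsilon_n\ge(1-\eta)\Delta_n$ for large $n$. Now let $\eta\downarrow0$ and $y\uparrow z$.

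For part (ii), take $d=1$, $h=\{3y^2/(\theta n)\}^{1/3}$ and $a(t)=1\{F(t)\le h\}$. Then $\Delta_n=h$, and $n\int A^2dH\to y^2$ by (11). Since $nh=O(n^{2/3})=o(k)$, (8) allows $\iota=0$. Apply Lemma 3 and take the same limits. ∎

**Proof of Corollary 1** With $x_0=1$, the initial loss $(t_0-\hat\beta_0-x'\hat\beta)^2$ is a linear combination of the $(p+1)^2$ products $x_jx_l$. The absolute values of the coefficients sum to at most $(|t_0|+b_0)^2$. After division by this constant, (A2)(b) holds. The lower bound on the density of $G$ gives (A2)(a). The upper bound now follows from Lemma 1, (10) and (3).

For the lower bound, take the family in the proof of Theorem 2(i) with $M=p$. Present $\phi_1(X),\ldots,\phi_p(X)$ as the covariates, which gives the estimator no additional information. Use the one-gene predictor $\beta_0+\beta_1\hat\phi$, with fixed $\beta_0\ne t_0$ and $\beta_1\ne0$ satisfying $|\beta_0|+|\beta_1|\le b_0$.

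By (A3) and $F(t_0)>0$, we have $t_n\le t_0$ for large $n$. Since $a$ vanishes beyond $t_n$, the prediction error equals

$$P(\bar T-\beta_0)^2+\beta_1^2f-2\beta_1(t_0-\beta_0)P\hat\phi .$$

The first two terms are determined by $F$ and the selected index. An estimator of the prediction error therefore yields an estimator of $P\hat\phi$ with the same order of error. By the proof of Theorem 2(i), that order is at least $r_n$. ∎
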